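# The Evaluation Cost of Replication Robust Payoff Allocation in Submodular Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine learning (ML) data market pays its sellers according to the values of their coalitions, and each such value costs a training run. Han et al. showed that in submodular games the Shapley value rewards a seller who submits its data under several identities, whereas the Banzhaf and Robust Shapley values do not. These robust values, however, may distribute an exponentially small part of the total value even when no two sellers are replicas. We determine how many coalition evaluations it takes to do better. The Shapley values of $n$ players can be approximated with $O(n\log^2 n)$ evaluations. A replication robust rule that approximates them on replica-free games needs $(1/4+o(1))n^2$ evaluations, and this many suffice. More generally, with $\rho n^2/2$ evaluations, the best achievable bound on the factor gained by replication is an explicit function $\Lambda(\rho)$. It is determined by the clique density theorem of extremal graph theory and is asymptotic to $(e\rho)^{-1/2}$ for small $\rho$. Below this curve, every rule with concentrated payoffs, linear or not, distributes an exponentially small amount in some replica-free game, and we find the optimal exponential rate.

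**Impact Statement.** Protecting a data market against replication has a computational price, and this paper computes it. A platform that judges data by model performance can remove the incentive to replicate, while paying Shapley values to sellers with distinct data, by testing half of all pairs of sellers. In the worst case, no choice of coalitions or payoff formula is asymptotically cheaper. For any smaller budget, the results state how much manipulation or undistributed value the platform must accept.

## I. Introduction

When several parties pool their data, each further dataset tends to help less than the one before. Submodular cooperative games model this effect, and solution concepts such as the Shapley value divide the resulting revenue. Data can also be copied for free, so a seller may try to collect several shares for one dataset.

Han et al. [1] characterised the semivalues under which this replication never pays. The Banzhaf value and their Robust Shapley value qualify, and the Shapley value does not. But the robust values can be very wasteful. In a simple game with $n$ sellers and no replicas, each distributes only a fraction $2^{-n+o(n)}$ of the total value (Example 1).

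Known impossibility results do not account for this loss. They concern games in which honest players cannot be told apart from false identities [2]–[4]. In a replica-free game, a platform that compares all pairs of sellers can safely pay Shapley values, as similarity-based mechanisms aim to do [2], [5]. If the platform learns about the data by evaluating coalitions, however, this takes about $n^2/2$ training runs. This raises the question: *how many evaluations are needed to make payoffs robust without wasting the value?*

We answer it for adaptive, randomised and nonlinear rules with nonnegative payoffs. Call a rule $\lambda$-robust if replication multiplies a player's expected payoff by at most $\lambda$. Our main result (Theorem 6) is that a $\lambda$-robust rule can approximate the Shapley value on replica-free games with $(\rho+o(1))n^2/2$ evaluations if and only if

$$\lambda\ \ge\ \Lambda(\rho):=\sup_{k\ge1}\,k\,\sigma_k(\rho).$$

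Here $\sigma_k(\rho)$ is the least asymptotic density of $k$-cliques in a graph of edge density $1-\rho$. Exact robustness therefore costs $n^2/4$ evaluations, and a large factor $\lambda$ costs about $n^2/(2e\lambda^2)$. For $\lambda<\Lambda(\rho)$, exponential waste is unavoidable for every rule whose payoffs concentrate. In particular, no such rule that is robust and makes $o(n^2)$ evaluations improves on the rate $2^{-n}$ of the values in [1].

Sections II and III give the background and the model. Section IV treats exact robustness by elementary arguments. Section V proves the general trade-off. It also shows that shielding each honest player from all duplicates among the others raises the cost to $\Theta(n^2/\lambda)$. Section VI determines the trade-off for data markets described by a learning curve.

## II. Background

**Cooperative Games.** A game $G=(N,v)$ has $n=|N|$ players and a characteristic function $v:2^N\to\mathbb R$. We write $MC_i(C)=v(C\cup\{i\})-v(C)$. Throughout, $v(\emptyset)=0$ and $v$ is monotone and submodular. Thus $MC_i(C)$ is nonnegative and does not increase as $C$ grows.

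**Solution Concepts.** The Shapley value $\mathrm{Sh}_i$ is the expected marginal contribution of $i$ to its predecessors in a uniformly random order of $N$. These values sum to $v(N)$. The Banzhaf value is the expected marginal contribution to a uniformly random subset of $N\setminus\{i\}$. The Robust Shapley value [1] uses the Shapley weights, except that coalitions of size below $\lfloor (n-1)/2\rfloor$ receive the weight of that size.

**Clique Densities.** For $0<\rho\le1$, let $t=\lfloor1/\rho\rfloor$. Let $x(\rho)=(a,\dots,a,b)$, with $t$ entries equal to $a$, be the unique vector satisfying

$$ta+b=1,\qquad ta^2+b^2=\rho,\qquad 0\le b\le a.$$

For $\rho>1$ put $x(\rho)=x(1)$. We regard $x(\rho)$ as a distribution on colours. The probability that $k$ independent colours are all different is

$$\sigma_k(\rho)=k!\,e_k(x(\rho)),$$

where $e_k$ is the $k$th elementary symmetric polynomial. Set $\sigma_k(0)=1$, so that $\Lambda(0)=\infty$. Each $\sigma_k$ is continuous and nonincreasing on $[0,\infty)$; see [6, §4].

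**Theorem 1 (Clique Density Theorem, Reiher [6]).** *Let $k\ge2$ and $0<\rho\le1$. Every graph with $n$ vertices and at least $(1-\rho)n^2/2$ edges contains at least $\sigma_k(\rho)n^k/k!$ cliques of size $k$.*

## III. Replication and Payoff Rules

### A. Replication Manipulation

Fix a tolerance $\varepsilon\ge0$. The following definition covers the exact replications of [1], for $\varepsilon=0$, and their perturbed replications, for $\varepsilon>0$. Our $k$ counts identities and equals $k+1$ in the notation of [1].

**Definition 1 (Replication).** A *replication* of player $i$ in $G$ is a monotone submodular game $G^R$, with characteristic function $v^R$, in which $i$ is replaced by a set $K$ of $k$ identities such that:

- **(R1)** $v^R(C)=v(C)$ and $v^R(C\cup\{j\})=v(C\cup\{i\})$ for all $C\subseteq N\setminus\{i\}$ and $j\in K$.
- **(R2)** A member of $K$ contributes at most $\varepsilon$ to any coalition that contains another member of $K$.

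Players $i\ne j$ are *close* if $MC_i(\{j\})\le\varepsilon$ and $MC_j(\{i\})\le\varepsilon$. For $\varepsilon=0$ this means that they are exact replicas. Once the singleton values are known, one evaluation decides whether a pair is close. Let $\Gamma(i)$ be the set of players close to $i$. We call $i$ *distinct* if $\Gamma(i)=\emptyset$, and call a game *replica-free* if all its players are distinct.

**Lemma 1.** *In a replication of $i$, each $j\in K$ is close to exactly the players in $(K\setminus\{j\})\cup\Gamma(i)$. Closeness within $N\setminus\{i\}$ is unchanged. Moreover, $\mathrm{Sh}_j(G^R)\le \mathrm{Sh}_i(G)$.*

*Proof.* The statements on closeness follow from (R1) and (R2). For the last statement, delete $K\setminus\{j\}$ from a uniformly random order of the players of $G^R$. This gives a uniformly random order of $N$, with $j$ in place of $i$. By submodularity, the deletion does not decrease the marginal contribution of $j$. ∎

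### B. Payoff Rules

A *payoff rule* is a randomised algorithm that adaptively evaluates $v$ on coalitions of its choice and outputs payoffs $X_i\ge0$ with finite expectations. Rules are anonymous: the players receive the labels $1,\dots,n$ in uniformly random order, and the algorithm sees only labels. We count evaluations and place no other limit on computation.

**Definition 2 (Robustness, Budget and Accuracy).** Let $\lambda\ge1$ and $\rho\ge0$. Below, $\delta_n$ denotes some sequence that tends to zero and does not depend on the game.

- A rule is *$\lambda$-robust* if $\sum_{j\in K}\mathbb E X_j(G^R)\le\lambda\,\mathbb E X_i(G)$ for every game $G$, player $i$ and replication $G^R$ of $i$.
- It has *budget $\rho$* if, on every $n$-player game, it makes at most $(\rho+\delta_n)n^2/2$ evaluations with probability at least $1-\delta_n$.
- It is *accurate* if $\mathbb E\sum_i|X_i-\mathrm{Sh}_i|\le\delta_n v(N)$ on every replica-free game.
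- It is *individually accurate* if $\mathbb E|X_i-\mathrm{Sh}_i|\le\delta_n\mathrm{Sh}_i$ for every distinct player $i$ of every game.

For $\lambda=1$ and $\varepsilon=0$, the first condition is the replication robustness of [1], applied to expected payoffs. Individual accuracy implies accuracy.

### C. Motivating Example: Learning a Line

**Example 1.** Each of $n\ge3$ sellers knows the value of an unknown affine function at a different point. One seller determines one degree of freedom, and any two determine the function. With $u=1+\varepsilon$ as the unit of value, this is the game

$$U_n:\qquad v(C)=u\min\{|C|,2\}.$$

It is replica-free. A player contributes $u$ to each of the $n$ coalitions of at most one other player, and nothing to the rest. Its Shapley, Banzhaf and Robust Shapley values are therefore

$$\frac{2u}{n},\qquad \frac{nu}{2^{n-1}},\qquad u\binom{n-1}{\lfloor (n-1)/2\rfloor}^{-1}.$$

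With fifty sellers, the Banzhaf value distributes about $2\times10^{-12}$ of the total value.

## IV. Evaluation Cost of Exact Robustness ($\lambda=1$)

We begin with the case in which replication must bring no gain at all.

### A. Half of the Pairs Suffice

Accuracy alone is cheap, as the following lemma shows.

**Lemma 2.** *With $O(n\log^2n)$ evaluations one can compute random numbers $Y_i\ge0$ such that, for all $i$,*

$$\mathbb EY_i=\mathrm{Sh}_i,\qquad \mathbb E|Y_i-\mathrm{Sh}_i|\le\sqrt{\frac{2}{1+\ln(n+1)}}\;\mathrm{Sh}_i.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every integer $t\ge2$ there is an individually accurate, $(t/2)$-robust rule with budget $1/t$. It makes at most $\binom n2/t+O(n\log^2n)$ evaluations in expectation.*

*Proof.* Give each player one of $t$ colours uniformly at random, independently of the other players and of the $Y_i$. Evaluate all singletons and all pairs of equal colour. Pay $Y_i$ to $i$ if no player of its colour is close to it, and pay zero otherwise.

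A pair has equal colours with probability $1/t$, and the budget follows from the law of large numbers. Distinct players always receive $Y_i$, so the rule is individually accurate. In general,

$$\mathbb EX_i=(1-1/t)^{|\Gamma(i)|}\,\mathrm{Sh}_i.$$

By Lemma 1, using $k$ identities multiplies this by at most $k(1-1/t)^{k-1}$. That factor is maximised at $k=t$, where it is at most $t/2$. ∎

For $t=2$, the rule is exactly robust and uses $(1/4+o(1))n^2$ evaluations. Its guarantee against perturbed replicas has no additive loss, whereas the guarantee in [1] loses $\varepsilon$ per identity.

### B. Half of the Pairs Are Necessary

**Theorem 3.** *No accurate, $1$-robust rule has budget $\rho<1/2$.*

*Proof.* In $U_n$, lower the value of a single pair $K$ from $2u$ to $u$. The resulting game is a replication of a player of $U_{n-1}$ with identities $K$. With the same random choices, the rule behaves identically on this game and on $U_n$ unless it evaluates $K$.

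Choose $K$ uniformly at random. The run on $U_n$ avoids $K$ with probability at least $1-\rho-o(1)$. In that run, accuracy gives $\mathbb E\sum_{j\in K}|X_j-2u/n|=o(1/n)$. Since payoffs are nonnegative, the two identities earn at least $(1-\rho-o(1))\,4u/n$ on average. The honest player in $U_{n-1}$ earns $(1+o(1))\,2u/n$. Robustness forces $2(1-\rho)\le1$. ∎

Theorem 3 leaves open whether a smaller budget can keep the gain moderate, and whether some other solution concept is cheaper. We settle both questions next.

## V. Evaluation Cost of General Payoff Rules with $\lambda\ge1$

A player who uses more identities can gain more, but is also more likely to be noticed. We analyse this balance in five steps:

- **V-A.** Construct replications that only a few pairs of each coalition can expose.
- **V-B.** Bound the replicating player's payoff by counting independent sets in a graph.
- **V-C.** Deduce a lower bound for all rules with concentrated payoffs.
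- **V-D.** Construct a matching rule.
- **V-E.** Combine the two bounds.

### A. Hidden Replications

A *learning curve* is a function $f$ on the nonnegative integers with $f(0)=0$ whose increments $\Delta(m)=f(m)-f(m-1)$ are nonnegative and nonincreasing. Its *depth* $r$ is the number of $m\ge1$ with $\Delta(m)>\varepsilon$. We consider curves with $2\le r<\infty$.

Let $G_n$ be the game on $[n]=\{1,\dots,n\}$ with $v(C)=f(|C|)$. It is replica-free because $\Delta(2)>\varepsilon$, and every player has Shapley value $f(n)/n$. Example 1 has depth two.

For every coalition $C$, fix a subset $\bar C\subseteq C$ of size $\min\{|C|,r\}$.

**Lemma 3.** *For every $K\subseteq[n]$ of size $k\ge1$, there is a replication $([n],v_K)$ of a player of $G_{n-k+1}$, with identities $K$, such that*

$$|\bar C\cap K|\le1\quad\Longrightarrow\quad v_K(C)=f(|C|).$$

*Proof.* Write $f=f_1+f_2$, where $f_1$ and $f_2$ are the learning curves with increments $\max\{\Delta(m)-\varepsilon,0\}$ and $\min\{\Delta(m),\varepsilon\}$. Then $f_1(m)$ is constant for $m\ge r$. Define

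$$d(C)=|C\setminus K|+\min\{|C\cap K|,1\},\qquad v_K(C)=f_1(d(C))+f_2(|C|).$$

Each summand is a nondecreasing concave function of a monotone submodular function. Hence $v_K$ is monotone and submodular.

If $|C\cap K|\le1$, then $d(C)=|C|$ and $v_K(C)=f(|C|)$. This proves (R1), and it proves the implication when $|C|\le r$. Adding a member of $K$ to a coalition that already meets $K$ changes only the second summand, by at most $\varepsilon$. This proves (R2).

Finally, suppose that $|C|>r$ and $|\bar C\cap K|\le1$. Then $d(C)\ge d(\bar C)=r$, so $f_1(d(C))=f_1(|C|)$. ∎

### B. Payoff of the Replicating Player

Run a rule on $G_n$, obtaining payoffs $X_1,\dots,X_n$. By anonymity they are identically distributed, with a common mean $p_n$. Let $H$ be the graph on $[n]$ that joins two players if both belong to $\bar C$ for some evaluated coalition $C$.

Independently of the run, choose a uniformly random $k$-subset $K$ of $[n]$. Let $I$ indicate the event that $K$ spans no edge of $H$.

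**Lemma 4.** *If the rule is $\lambda$-robust, then for $2\le k\le n$,*

$$\lambda\,p_{n-k+1}\ \ge\ \mathbb E\Big[I\sum_{j\in K}X_j\Big].\tag{1}$$

*If it has budget $\rho$, then for fixed $k\ge2$,*

$$\liminf_{n\to\infty}\mathbb E I\ \ge\ \sigma_k(\rho'),\qquad\text{where }\rho'=\binom r2\rho.\tag{2}$$

*Proof.* Fix $K$ and all random choices of the rule, including the labels. Suppose that $I=1$. Then every coalition evaluated on $G_n$ satisfies $|\bar C\cap K|\le1$. By Lemma 3 and induction over the evaluations, the run on $v_K$ makes the same evaluations, receives the same answers and outputs the same payoffs.

If $I=0$, the payoffs on $v_K$ are still nonnegative. In both cases, the total paid to $K$ on $v_K$ is at least $I\sum_{j\in K}X_j$. For each $K$, robustness bounds the expectation of that total by $\lambda p_{n-k+1}$. Averaging over $K$ proves (1).

For (2) we may assume $\rho'<1$, since otherwise $\sigma_k(\rho')=0$. Each evaluation adds at most $\binom r2$ edges to $H$. Hence there are positive numbers $\rho_n\to\rho'$ such that, with probability $1-o(1)$, the complement of $H$ has at least $(1-\rho_n)n^2/2$ edges. By Theorem 1, the complement then has at least $\sigma_k(\rho_n)\binom nk$ cliques of size $k$. These are exactly the sets $K$ with $I=1$. Continuity of $\sigma_k$ gives (2). ∎

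### C. Lower Bound for General Solution Concepts

Call a rule *steady* on $f$ if $\mathbb E|X_1-p_n|\le\eta_np_n$ on $G_n$, for some sequence $\eta_n\to0$. This says that players receive roughly their expected payoffs, and it does not restrict what those expected payoffs are. Any rule that computes a symmetric solution concept with vanishing mean relative error is steady.

Let $\beta(\rho,\lambda)$ be the largest $\beta\in(0,1]$ such that

$$k\,\beta^{k-1}\sigma_k(\rho)\le\lambda\quad\text{for all }k\ge1.\tag{3}$$

Thus $\beta(\rho,\lambda)<1$ exactly when $\lambda<\Lambda(\rho)$.

**Theorem 4 (Exponential Waste).** *Let $f$ have depth $r$, let $\rho'=\binom r2\rho$, and let $1\le\lambda<\Lambda(\rho')$. Suppose that a rule is $\lambda$-robust, has budget $\rho$ and is steady on $f$. Then its expected total payoff on $G_n$ is at most $(\beta(\rho',\lambda)+o(1))^n$.*

*Proof.* Substituting $X_j\ge p_n-|X_j-p_n|$ into (1) gives

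$$\lambda\,p_{n-k+1}\ \ge\ k\,p_n\,(\mathbb EI-\eta_n).\tag{4}$$

Fix $b$ with $\beta(\rho',\lambda)<b<1$. By (3), some $k\ge2$ satisfies $kb^{k-1}\sigma_k(\rho')>\lambda$. For this $k$ and all large $n$, (2) and (4) give $p_n\le b^{k-1}p_{n-k+1}$. Iterating yields $p_n=O(b^n)$. The total payoff is $np_n$, and $b$ can be taken arbitrarily close to $\beta(\rho',\lambda)$. ∎

Since $\beta(0,1)=1/2$, a steady robust rule with $o(n^2)$ evaluations distributes at most $2^{-n+o(n)}$ in Example 1. This is the rate of the Banzhaf and Robust Shapley values.

Some assumption like steadiness is needed to exclude lotteries. A rule could compute the marginal contributions along one random order and draw a winner in proportion to them. It could then compare the winner with all other players and pay it $v(N)$ if it is distinct. This is $1$-robust, pays distinct players their Shapley values in expectation, and uses $O(n)$ evaluations. However, it leaves all players but one unpaid.

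### D. An Optimal Payoff Rule

The graphs that are extremal for Theorem 1 tell us which pairs to evaluate. Fix any integer $L\ge0$, independent of $n$.

**Algorithm 1 (Audited Shapley Rule, $\rho>0$).**

1. Compute the estimates $Y_i$ of Lemma 2.
2. Give each player an independent colour with distribution $x(\rho)$, independently of step 1.
3. Evaluate all singletons and all pairs of equal colour. *Flag* those pairs of equal colour that are close. Let $F$ be the set of players in flagged pairs.
4. If $|F|>L$, pay nobody.
5. Otherwise, evaluate all pairs that meet $F$. Pay zero to $i$ if $\{i\}\cup\Gamma(i)$ contains a flagged pair, and pay $Y_i$ if it does not.

For $\rho=0$, the rule simply pays $Y_i$ to every player.

**Theorem 5.** *Algorithm 1 is accurate and has budget $\rho$. For every game and every replication with $k$ identities,*

$$\sum_{j\in K}\mathbb EX_j(G^R)\le k\,\sigma_k(\rho)\,\mathbb EX_i(G).\tag{5}$$

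*Proof.* The case $\rho=0$ follows from Lemmas 1 and 2, so let $\rho>0$ and write $x=x(\rho)$.

In a replica-free game nothing is flagged, so accuracy follows from Lemma 2. By the law of large numbers, with probability $1-o(1)$ step 3 makes $(\sum_cx_c^2+o(1))n^2/2$ evaluations, and $\sum_cx_c^2\le\rho$. The other steps make at most $O(n\log^2n)+Ln$ evaluations.

To prove (5), use the same colours for $N\setminus\{i\}$ in both games and condition on them. Consider the flagged pairs inside $N\setminus\{i\}$, which are the same in both games. If they cover more than $L$ players, or if one of them lies inside $\Gamma(i)$, then neither $i$ nor any of its identities is paid.

Otherwise, let $A$ be the set of colours that do not occur on $\Gamma(i)$. Let $x_A$ be the restriction of $x$ to $A$, and put $z=\sum_{c\in A}x_c$. In $G$, player $i$ is paid exactly when its colour lies in $A$, which has probability $z$. By Lemma 1, an identity $j\in K$ is paid in $G^R$ exactly when the members of $K$ receive $k$ different colours from $A$. This has probability $k!\,e_k(x_A)$.

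Comparing monomials gives

$$e_k(x)\ge e_k(x_A)+(1-z)\,e_{k-1}(x_A),\qquad z\,e_{k-1}(x_A)\ge e_k(x_A).$$

Multiply the first inequality by $z$ and apply the second. This gives $z\,e_k(x)\ge e_k(x_A)$, that is, $k!\,e_k(x_A)\le\sigma_k(\rho)z$.

After removing the conditioning, the probability that $j$ is paid is at most $\sigma_k(\rho)$ times the probability that $i$ is paid. The estimates are unbiased and independent of the colours, and $\mathrm{Sh}_j(G^R)\le\mathrm{Sh}_i(G)$. Summing over $j\in K$ proves (5). ∎

### E. The Optimal Trade-off

**Theorem 6 (Budget versus Robustness).** *Let $\varepsilon\ge0$, $\rho\ge0$ and $\lambda\ge1$.*

1. *An accurate, $\lambda$-robust rule with budget $\rho$ exists if and only if $\lambda\ge\Lambda(\rho)$.*
2. *Suppose that $\lambda<\Lambda(\rho)$, and write $\beta=\beta(\rho,\lambda)<1$. Consider the $\lambda$-robust rules with budget $\rho$ that are steady on the games $U_n$. Each distributes at most a fraction $(\beta+o(1))^n$ of the value of $U_n$ in expectation. One of them distributes a fraction $\beta^{n-1}$ of the value of every replica-free game in expectation.*

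*Proof.* The upper bound in part 2 is Theorem 4 with $r=2$. For the matching rule, multiply the payoffs of Algorithm 1 in $n$-player games by $\beta^{n-1}$. A replication adds $k-1$ players, so (5) and (3) show that this rule is $\lambda$-robust. It is steady and has the stated total by Lemma 2.

In part 1, sufficiency is Theorem 5. For necessity, an accurate rule has $p_n=(1+o(1))2u/n$ on $U_n$ and is steady there. Its total payoff does not tend to zero, so part 2 excludes $\lambda<\Lambda(\rho)$. ∎

For $\rho=1/t$ with $t$ an integer, $\sigma_k(\rho)=\prod_{j<k}(1-j/t)$. This gives the following values.

| Evaluations (leading term) | $n^2/4$ | $n^2/6$ | $n^2/12$ | $n^2/24$ | $n^2/200$ |
|---|---|---|---|---|---|
| Optimal factor $\Lambda$ | $1$ | $4/3$ | $5/3$ | $55/24$ | $6.28\ldots$ |

Moreover, $k\sigma_k(1/t)\le ke^{-(k-1)^2/(2t)}\le1+\sqrt{t/e}$, and $k=\lceil\sqrt t\rceil$ attains $(1-o(1))\sqrt{t/e}$. Since $\Lambda$ is monotone,

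$$\Lambda(\rho)=\frac{1+o(1)}{\sqrt{e\rho}}\qquad(\rho\to0).$$

For $\varepsilon=0$, necessity in part 1 holds even within the facility location games of [1], when they are accessed through evaluations. Take $n$ customers, and let facility $j$ give utility $0$ to customer $j$ and utility $1$ to the others. Singletons have value $n-1$ and larger coalitions have value $n$, so the depth is two. Exact replicas preserve the facility location form. Although the curve now depends on $n$, (4) holds for each $n$, and accuracy and budget are uniform over games. Hence $\lambda\ge k\sigma_k(\rho)$ again follows in the limit.

A quadratic bound also survives when the accuracy requirement is much weaker.

**Corollary 1.** *Let $0<\gamma\le1$ and $n\ge10\lambda/\gamma$. Suppose that a $\lambda$-robust rule satisfies, on replica-free games,*

$$\mathbb E\sum_iX_i\le v(N),\qquad \mathbb E\sum_i\min\{X_i,\mathrm{Sh}_i\}\ge\gamma\,v(N).$$

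*Then its expected number $q$ of evaluations on $U_n$ is at least $\gamma^3n^2/(50\lambda^2)$.*

*Proof.* Put $k=\lceil4\lambda/\gamma\rceil\le5\lambda/\gamma\le n/2$. Then $p_{n-k+1}\le4u/n$. A union bound over the edges of $H$ gives $\Pr(I=0)\le qk^2/n^2$. Replacing $X_j$ by $\min\{X_j,2u/n\}$ in (1), we obtain

$$\frac{4u\lambda}{n}\ge\frac{2uk}{n}\Big(\gamma-\frac{qk^2}{n^2}\Big).$$

Thus $qk^2/n^2\ge\gamma-2\lambda/k\ge\gamma/2$, which proves the bound. ∎

This proof uses only games with at most $n$ players, so $\lambda$ may grow with $n$. For fixed $\gamma$, any rule that meets the two payoff conditions with $n^{1+o(1)}$ evaluations can be manipulated by a factor of at least $n^{1/2-o(1)}$.

### F. Protecting Distinct Players in Every Game

Algorithm 1 pays $Y_i$ to every distinct player as long as at most $L$ players are not distinct. Beyond that point it may cancel all payments. The rule of Theorem 2 never does this, and at $\lambda=1$ it is equally cheap. For large $\lambda$, the stronger protection has an unavoidable cost.

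**Theorem 7.** *Fix $\lambda\ge1$. There is an individually accurate, $\lambda$-robust rule that makes at most $n^2/(2\lfloor2\lambda\rfloor)+O(n\log^2n)$ expected evaluations on every game. Conversely, every individually accurate, $\lambda$-robust rule makes at least $n^2/(300\lambda)$ expected evaluations on some $n$-player game, for all large $n$.*

*Proof.* The first statement is Theorem 2 with $t=\lfloor2\lambda\rfloor$. The second is proved in Appendix B. ∎

## VI. Case Study: ML Data Markets

Example 1 saturates after two sellers, so one might expect its cost to be exceptional. Once replicas may be perturbed, the same trade-off governs every learning curve of finite depth at least two.

### A. Markets Described by a Learning Curve

Suppose that honest sellers hold independent samples of equal size from a common source. A natural model is the game $G_n$ of Section V-A, where $f(m)$ is the performance achieved with $m$ sellers. If $f$ is bounded and $0<\varepsilon<\Delta(2)$, its depth is automatically finite and at least two.

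In such a market an honest share is $O(1/n)$. An additive guarantee of $\varepsilon$ per identity therefore says little for large $n$, and the relevant quantity is the factor gained. Note also that for fixed $k$, the replication in Lemma 3 adds at most $(k-1)\Delta(n-k+2)=o(1/n)$ to the total value, which is negligible next to one share.

### B. Evaluation Cost for a Given Curve

We now allow the platform to know $f$. We require accuracy only on the games $G_n$, and robustness only against their replications in the sense of Definition 1.

**Theorem 8.** *Let $f$ have depth $2\le r<\infty$. Under these requirements, an accurate, $\lambda$-robust rule with budget $\rho$ exists if and only if*

$$\lambda\ge\Lambda\Big(\binom r2\rho\Big).$$

*In particular, exact robustness costs $(1+o(1))\,n^2/(2r(r-1))$ evaluations.*

*Proof.* **Necessity.** The proof of Theorem 4 uses robustness only against replications of the games $G_n$. An accurate rule is steady on $f$ and distributes $(1+o(1))f(n)$, where $f(n)\ge f(1)>0$. That theorem therefore gives the inequality.

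**Sufficiency.** The inequality implies $\rho>0$. We use a theorem of Erdős and Hanani [7]: for fixed $r$, the pairs of an $m$-element set can be covered by $(1+o(1))\binom m2/\binom r2$ subsets of size $r$.

Put $\rho'=\binom r2\rho$ and colour the players independently according to $x(\rho')$. Cover the pairs of each colour class by such blocks. A class with fewer than $r$ players forms one block. Evaluate every block $B$. If all blocks have value $f(|B|)$, pay $f(n)/n$ to each player, and otherwise pay nobody. This rule has budget $\rho$ and pays exact Shapley values on $G_n$.

Now consider a replication of $G_{n-k+1}$ with identities $K$. If two of them have the same colour, some block $B$ contains $h\ge2$ of them. By (R1), (R2) and $|B|\le r$,

$$v^R(B)\le f(|B|-h+1)+(h-1)\varepsilon<f(|B|).$$

The identities are therefore paid with probability at most $\sigma_k(\rho')$. Since $f(m)/m$ is nonincreasing, their expected total is at most

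$$k\,\sigma_k(\rho')\frac{f(n)}n\le\Lambda(\rho')\frac{f(n-k+1)}{n-k+1}.$$

For the last statement, $\Lambda(1/2)=1$, while $\Lambda(\rho')\ge2(1-\rho')>1$ for $\rho'<1/2$. ∎

For example, the curve $f(m)=m/(m+1)$ has $\Delta(m)=1/(m(m+1))$, so $r(r-1)\sim1/\varepsilon$ as $\varepsilon\to0$. For small fixed $\varepsilon$, exact robustness in a large market with this curve costs about $\varepsilon n^2/2$ training runs.

## VII. Related Work

Han et al. [1] supply the model of exact and perturbed replication and the characterisation of robust semivalues. Agarwal et al. [2] discount approximate Shapley values exponentially in a seller's total similarity to the others, using a given similarity measure on all pairs. The expected payoff in Theorem 2 is their discount for a $0/1$ similarity, and the colouring implements it without inspecting every pair. Ohrimenko et al. [8] obtain robustness in markets whose participants both buy and sell. Burnat and Davidson [5] compute semivalues over clusters formed from similarity or provenance evidence, and Lee et al. [9] address the repartitioning of a fixed dataset. Our lower bounds concern access through coalition values and do not apply to platforms with additional evidence about the data.

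Mazorra and Della Penna [3], [4] prove a worst-case bound of $n/2^{n-1}$ on the fraction distributed by symmetric Sybil-proof rules. Their argument iterates $2p_{n+1}\le p_n$ in games where a false identity is indistinguishable from an honest one. Inequality (4) extends that recursion to replica-free games, where the obstacle is the evaluation budget. Work on Shapley estimation, such as [10], counts evaluations without a robustness constraint. We know of no earlier lower bound on the evaluations needed for replication robustness.

Several of our tools come from combinatorics. Theorem 1 was conjectured by Lovász and Simonovits and proved by Reiher [6], following Razborov [11] for triangles and Nikiforov [12] for four-vertex cliques. Hiding a dependent set in a uniform matroid is a classical device for oracle lower bounds [13]. Theorem 7 is analogous to lower bounds for sorting elements into equivalence classes by equality tests [14]. Lemma 2 uses Owen's integral formula [15] and the union argument of Bollobás and Thomason [16].

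## VIII. Conclusions

The exponential waste of the robust values in [1] can be removed on replica-free games, at an optimal cost of $(1/4+o(1))n^2$ coalition evaluations. For smaller budgets, clique densities determine both the best robustness factor of an accurate rule and the best exponential rate of a steady rule that is more robust. The same curve, rescaled by the depth, applies to markets described by a learning curve. The results assume exact evaluations, nonnegative payoffs and robustness in expectation. Open problems include the sharp constant in Theorem 7 for $\lambda>1$ and the cost of robustness when evaluations are noisy.

## Appendix A. Proof for Lemma 2

Fix $i$. For $s\ge0$, let $C_s$ contain each other player independently with probability $1-e^{-s}$. After a change of variable, Owen's formula [15] reads

$$\mathrm{Sh}_i=\int_0^\infty e^{-s}\,\mathbb E\,MC_i(C_s)\,ds.$$

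Put $\ell=1+\ln(n+1)$ and $Z=\int_0^\infty e^{-s}(s+1/n)^{-1}ds$. Splitting this integral at $s=1$ shows that $Z\le\ell$.

Draw $s$ with density $e^{-s}/(Z(s+1/n))$, and then draw $C_s$. For a function $h$ on the subsets of $N\setminus\{i\}$, define

$$W(h)=Z\,(s+1/n)\,h(C_s).$$

The variable $W(MC_i)$ is nonnegative, has mean $\mathrm{Sh}_i$ and takes two evaluations to compute.

To bound its variance, first let $h$ be the indicator of a nonempty family of coalitions that is closed under taking subsets. Write $a(s)=\mathbb Eh(C_s)$ for fixed $s$, and $\mu=\mathbb EW(h)=\int_0^\infty e^{-s}a(s)\,ds$. The family contains $\emptyset$, so $a(s)\ge e^{-(n-1)s}$ and $\mu\ge1/n$.

The set $C_{s+s'}$ is distributed as the union of independent copies of $C_s$ and $C_{s'}$. If the union belongs to the family, so do both parts. Hence $a(s+s')\le a(s)a(s')$, and

$$\int_0^\infty se^{-s}a(s)\,ds=\int_0^\infty\!\!\int_0^\infty e^{-s-s'}a(s+s')\,ds\,ds'\le\mu^2.$$

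It follows that

$$\mathbb EW(h)^2=Z\int_0^\infty(s+1/n)e^{-s}a(s)\,ds\le Z(\mu^2+\mu/n)\le2\ell\mu^2.$$

The function $MC_i$ is nonnegative and nonincreasing. Its level sets therefore express it as a nonnegative linear combination of such indicators. Since $W$ is linear in $h$, the triangle inequality in $L^2$ gives

$$\big(\mathbb EW(MC_i)^2\big)^{1/2}\le\sqrt{2\ell}\;\mathrm{Sh}_i.$$

Let $Y_i$ be the average of $\lceil\ell^2\rceil$ independent copies of $W(MC_i)$. Its standard deviation is at most $\sqrt{2/\ell}\,\mathrm{Sh}_i$. All the $Y_i$ together take $2n\lceil\ell^2\rceil$ evaluations. ∎

## Appendix B. Proof for Theorem 7

Consider an individually accurate, $\lambda$-robust rule that makes at most $Q$ expected evaluations on every $n$-player game. Let $n$ be large, and put $m=\lfloor n/(8\lambda)\rfloor$.

Assign each player a type in $\{0,1,\dots,m\}$, and set

$$v(C)=u\min\{2,\ \text{number of types in }C\}.$$

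Two players are close exactly when they have the same type. Give players $2,\dots,n$ independent uniform types in $[m]$. In experiment A, player 1 has type $0$. In experiment B, it has an independent uniform type $T\in[m]$. The experiments share all other types and all random choices of the rule.

**Step 1: The two runs must often differ.** In A, player 1 is distinct. It contributes $u$ whenever it is first or second in an order, so $\mathrm{Sh}_1\ge2u/n$. Individual accuracy and Markov's inequality give

$$\Pr\big(X_1^A\ge3u/(2n)\big)=1-o(1).\tag{6}$$

Let $E$ be the event that no type is held by more than $n/4$ of the players $2,\dots,n$. Then $\Pr(E)\ge1-m\,2^nm^{-n/4}=1-o(1)$.

Let $k$ be the number of players of type $T$ in B. The game in B is a replication of the game in which those $k$ players are replaced by one distinct player. On $E$, that smaller game has $n'=n-k+1\ge3n/4$ players, and no type is held by more than half of its other $n'-1$ players. A uniformly random set of $h\ge1$ of these others therefore has a single type with probability at most $2^{1-h}$. So the distinct player has Shapley value at most

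$$\frac u{n'}\Big(1+\sum_{h\ge1}2^{1-h}\Big)=\frac{3u}{n'}\le\frac{4u}n.$$

By anonymity, the $k$ replicas have equal expected payoffs. On $E$, individual accuracy and robustness thus bound the expectation of $X_1^B$, given all types, by $(4+o(1))\lambda u/(nk)$. Since $k-1$ is binomial with parameters $n-1$ and $1/m$, we have $\mathbb E[1/k]\le m/n\le1/(8\lambda)$. Therefore

$$\mathbb E[X_1^B\mathbf 1_E]\le(1/2+o(1))\,u/n.\tag{7}$$

If the runs agreed with probability at least $1/2$, then (6) would give $\mathbb E[X_1^B\mathbf 1_E]\ge(3/4-o(1))u/n$, contradicting (7). Hence they differ with probability greater than $1/2$.

**Step 2: Making them differ takes many evaluations.** Call an evaluation of $C$ a *test of* $j\in C$ if $C\setminus\{j\}$ is nonempty and has a single type, different from that of $j$. One evaluation tests at most two players. In B the types are independent and identically distributed, and the rule is anonymous. The expected number of tests of player 1 in B is therefore at most $2Q/n$.

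A coalition $C$ has different values in A and B only if it tests player 1 in A and the common type of $C\setminus\{1\}$ is $T$. Put $D=\lfloor m/4\rfloor$. Consider the first $D$ tests of player 1 in A, or all of them if there are fewer. The run in A is independent of $T$, so one of these tests involves type $T$ with probability at most $D/m\le1/4$.

Suppose that none does. If A has fewer than $D$ tests of player 1, the runs agree entirely. Otherwise they agree through the $D$th test, and all $D$ tests are also tests of player 1 in B. By Markov's inequality, B contains $D$ such tests with probability at most $2Q/(nD)$.

Combining the two steps gives $1/2<1/4+2Q/(nD)$. Thus

$$Q>\frac{nD}8=(1-o(1))\frac{n^2}{256\lambda},$$

which exceeds $n^2/(300\lambda)$ for all large $n$. ∎
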